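\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{expansion}{Quadratic expansion}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}_{11}}

\title{\large\bf A Short Proof of the Oracle Property in the Ultra-high
Dimensional Cox Model with Interval-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
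\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Pak, Zhang, Wu, Weng and Li (2024) established the oracle property of folded
concave and adaptive lasso penalties in the Cox model with interval-censored
data and exponentially many covariates. We give a simpler proof, under slightly
weaker assumptions on the penalty. The log profile likelihood is concave, so an
upper bound at the true parameter and lower bounds at the vertices of a small
$L_1$ ball control its slope throughout a ball of half the radius. Both bounds
are proved by elementary means. The argument does not differentiate the profile
likelihood or examine any estimator of the baseline hazard. From semiparametric
theory it uses only the quadratic expansion of the unpenalized fixed-dimensional
profile likelihood, which the original proof also uses.

\vspace{9pt}
\noindent{\it Key words and phrases:}
Concavity, Cox model, interval censoring, oracle property, profile likelihood.
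\end{quotation}

\section{Introduction}

Genetic studies of chronic disease often record far more covariates than
subjects, while the onset of the disease is located only between two
examinations. A common way to find the relevant covariates is to maximize a
penalized likelihood. Such a procedure has the oracle property if it discards
exactly the irrelevant covariates with probability tending to one, and estimates
the other coefficients as efficiently as if the true model had been given.

The property was introduced by \citet{FanLi2001} for the SCAD penalty and
obtained by \citet{Zou2006} for the adaptive lasso. When the dimension $p$
exceeds the sample size $n$, it was studied by \citet{HuangMaZhang2008} for the
adaptive lasso in linear models, and by \citet{FanLv2011} for folded concave
penalties, including SCAD and the MCP of \citet{Zhang2010}, in generalized linear
models. \citet{Bradic2011} treated the Cox model under right censoring. Under
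interval censoring there is no partial likelihood, and the profile likelihood
that replaces it has no closed form. In this setting \citet{LiPakTodem2020}
considered fixed $p$, and \citet{Zhao2020} let $p$ grow more slowly than $n$.

\citet{Pak2024} reached $\log p=O(n^{\delta})$ with $0<\delta<1$, and theirs is
the only proof we know in this regime. It starts from the known quadratic
expansion of the profile likelihood in the true, fixed-dimensional model
\citep{MurphyVaart2000,ZengMaoLin2016} and then takes three further steps. The
first bounds the profile score of the irrelevant covariates, using a Hellinger
convergence rate for the estimated baseline hazard. The second proves that the
profile Hessian is consistent, by differentiating that estimate with respect to
the regression coefficients. The third derives asymptotic normality from the
score equations by Donsker class arguments. These steps adapt proofs from
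\citet{ZengMaoLin2016}, \citet{ZengGaoLin2017} and \citet{ZhangLiWeng2023}.

In this paper, we start from the same expansion and dispense with all three
steps. First, concavity reduces the control of the irrelevant covariates to
bounds on values of the likelihood. Lower bounds come from inserting the true
baseline hazard, and an upper bound is needed only at the true regression
parameter. The high dimension and the unknown baseline hazard are therefore
handled separately, the former by Hoeffding's inequality and the latter by a
maximal inequality for random walks. Second, we verify local maximality by
comparing values of the objective. This removes the Hessian, together with the
eigenvalue condition that \citet{Pak2024} impose on the penalty. Third, one
inequality gives the convergence rate and the limiting distribution together,
for both kinds of penalty.

The tools we combine are classical. Concavity of likelihoods for grouped data
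goes back to \citet{Burridge1981} and \citet{Pratt1981}. Concavity of the present
profile likelihood is due to \citet{LiPakTodem2020}, and \citet{Pak2024} use it
to discuss global optimality. The passage from boundedness to a Lipschitz bound
is that of \citet[Theorem~10.4]{Rockafellar1970}; see \citet{HjortPollard1993}
for the general use of convexity to shorten asymptotic arguments. Cube-root
bounds like our Lemma~\ref{lem:gain} are usually obtained from entropy
calculations \citep{WongShen1995,Huang1996}. Our direct proof borrows the use of
level sets and martingales from isotonic estimation
\citep{Zhang2002,GroeneboomJongbloed2014}, and the random walk bound from
\citet{Kingman1964}. The comparison with a one-step point in
Section~\ref{sec:proofthm} follows \citet{MurphyVaart2000}.

Section~\ref{sec:method} describes the model and the estimators,
Section~\ref{sec:theory} states the conditions and the results, and
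Section~\ref{sec:disc} comments on their scope. The proofs are in the
Supplementary Material, which follows Section~\ref{sec:disc}.

We write $I(\cdot)$ for an indicator, $a\wedge b$ for $\min(a,b)$, $\|\cdot\|_q$
for the $L_q$ norm of a vector, $e_j$ for the $j$th coordinate vector, and
$\lambda_{\min}$ for the smallest eigenvalue. Both $x_n\gg y_n$ and $y_n\ll x_n$
mean $y_n/x_n\to0$. Constants depend on neither $n$ nor $p$.

\section{Methodology}\label{sec:method}

\subsection{Set-up}

Given covariates $\bZ\in\mathbb{R}^p$, the failure time $T$ has survival function
$\exp\{-\Lambda_0(t)e^{\bbeta_0^\top\bZ}\}$. A subject is inspected at times
$\bV=(V_1,\ldots,V_K)$, in increasing order, and $(K,\bV)$ is independent of $T$
given $\bZ$. Put $V_0=0$ and $V_{K+1}=\infty$, and call the intervals
$(V_k,V_{k+1}]$, $0\le k\le K$, the \emph{cells}. Let $(L,R]$ be the cell that
contains $T$. The data are $n$ independent copies $(L_i,R_i,\bZ_i)$ of
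$(L,R,\bZ)$.

The nonzero coordinates of $\bbeta_0$ are the first $s$. We split vectors
accordingly as $\bbeta=(\bbeta_1,\bbeta_2)$, so that
$\bbeta_0=(\bbeta_{01},\bzero)$, and we set
$d=\frac12\min_{j\le s}|\beta_{0j}|$. The \emph{oracle model} is the model with
only the first $s$ covariates.

\subsection{Likelihood}

With $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$, the log likelihood and the
normalized log profile likelihood are
\begin{align*}
l_n(\bbeta,\Lambda)&=\sum_{i=1}^n\log\left[
\exp\{-\Lambda(L_i)e^{\bbeta^\top\bZ_i}\}
-\exp\{-\Lambda(R_i)e^{\bbeta^\top\bZ_i}\}\right],\\
l_{pn}(\bbeta)&=\frac1n\sup_{\Lambda}l_n(\bbeta,\Lambda).
\end{align*}
The supremum is over nondecreasing functions. We may and do restrict it to
functions that are positive, finite and strictly increasing on $(0,\infty)$.
Indeed, the likelihood at $\{\Lambda(t)\wedge m\}+t/m$ tends to the likelihood at
$\Lambda$ as $m\to\infty$.

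\subsection{Variable selection}

The objective function is
\begin{equation}\label{eq:obj}
\cC(\bbeta)=l_{pn}(\bbeta)-\sum_{j=1}^p p_j(|\beta_j|),
\end{equation}
where the penalties $p_j$ depend on a tuning parameter $\theta_n>0$. A folded
concave penalty has $p_j(t)=\theta_n\rho(t;\theta_n)$, with $\rho$ as in
Condition~\ref{c:pen} below. We abbreviate $\rho(t;\theta_n)$ to $\rho(t)$.

The adaptive lasso has $p_j(t)=\theta_nt/|\tilde\beta_j|$ for an initial
estimator $\tilde{\bbeta}$. If $\tilde\beta_j=0$, this means that $p_j(0)=0$,
$p_j(t)=\infty$ for $t>0$, and $p_j'(0+)=\infty$. The initial estimator is
\emph{zero-consistent with rate} $r_n\to\infty$ \citep{HuangMaZhang2008} if, for
some constant $c_b>0$,
\[
r_n\max_{j>s}|\tilde\beta_j|=O_P(1)
\quad\text{and}\quad
P\Big(\min_{j\le s}|\tilde\beta_j|>c_bd\Big)\to1.
\]

\section{Theoretical properties}\label{sec:theory}

We work under Conditions 1--5 of \citet{Pak2024}, which we restate with the same
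numbering. In them $C_\beta$, $C_\Lambda$, $C_Z$ and $\eta$ are positive
constants.

\begin{condition}\label{c:pen}
For each $\theta>0$, the function $\rho(\cdot\,;\theta)$ is nondecreasing,
concave and continuously differentiable on $[0,\infty)$. Its derivative is
nondecreasing in $\theta$, and $\rho'(0+;\theta)$ is a positive number free of
$\theta$.
\end{condition}

\begin{condition}\label{c:par}
We have $\|\bbeta_{01}\|_\infty\le C_\beta$. The supports of the inspection times
together fill an interval $[\zeta,\tau]\subset(0,\infty)$. On this interval
$\Lambda_0$ is strictly increasing, has a continuous derivative, and lies between
$C_\Lambda^{-1}$ and $C_\Lambda$.
\end{condition}

\begin{condition}\label{c:cov}
Almost surely $\|\bZ\|_\infty\le C_Z$. The first $s$ covariates have a
nonsingular covariance matrix.
\end{condition}

\begin{condition}\label{c:insp}
We have $E(K)<\infty$. Almost surely, $K\ge1$ and consecutive inspection times are
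at least $\eta$ apart. Given $(\bZ,K)$, each pair $(V_k,V_{k+1})$, $1\le k<K$, has
a density that is continuously differentiable in $\bZ$, and twice continuously
differentiable in its two arguments where they differ by more than $\eta$.
\end{condition}

\begin{condition}\label{c:dim}
There is a $\delta\in(0,1)$ with $\log p=O(n^\delta)$. Both $s$ and $\bbeta_{01}$
are fixed.
\end{condition}

As in \citet{Pak2024}, the oracle model is the same for every $n$. Their
Condition~6 asks that $\theta_n\rho'(d)\to0$, and that the local concavity of the
penalty be smaller than the least eigenvalue of the efficient information. The
first requirement is part of the hypothesis of Theorem~\ref{thm:rate}, and the
second is not needed.

We use the following known fact about the unpenalized oracle model
(\citealp[Theorem~1]{MurphyVaart2000}; \citealp[Remark~A1]{ZengMaoLin2016}).

\begin{expansion}
Under Conditions \ref{c:par}--\ref{c:insp}, the efficient score for $\bbeta_1$ in
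the oracle model has mean zero and a finite, nonsingular covariance matrix $\cI$.
Let $\bU_n$ be its average over the sample. For every random sequence
$\bu_n\in\mathbb{R}^s$ that tends to zero in probability,
\begin{equation}\label{eq:quad}
l_{pn}(\bbeta_{01}+\bu_n,\bzero)-l_{pn}(\bbeta_0)
=\bu_n^\top\bU_n-\tfrac12\bu_n^\top\cI\bu_n+o_P(\|\bu_n\|_2^2+n^{-1}).
\end{equation}
\end{expansion}

This statement involves no penalty and no irrelevant covariate. We quote it in
the form, and under the conditions, in which \citet{Pak2024} quote it in the
proof of their Lemma~1, and we do not reprove it. The fixed-dimensional
literature words these conditions in several ways. For instance,
\citet{ZengMaoLin2016} assume $\Lambda_0'>0$ and an atom of $V_K$ at $\tau$, and
describe the latter as removable; see also \citet{ZengGaoLin2017} and
\citet{LiPakTodem2020}. The choice does not affect our argument, which uses the
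differentiability assumptions in Conditions \ref{c:par} and \ref{c:insp} only
through \eqref{eq:quad}.

In what follows,
\[
\varepsilon_n=n^{\max\{-1/3,\,(\delta-1)/2\}}
\quad\text{and}\quad
\cB(\gamma)=\{\bbeta\in\mathbb{R}^p:\|\bbeta-\bbeta_0\|_1\le\gamma\}.
\]

\subsection{Properties of the folded concave penalties}

\begin{theorem}\label{thm:rate}
Suppose that Conditions \ref{c:pen}--\ref{c:dim} hold, that
$\theta_n\gg\varepsilon_n$, and that $\theta_n\rho'(d)=o(\theta_n\wedge1)$. Then
there is an estimator $\hat{\bbeta}=(\hat{\bbeta}_1,\bzero)$ that, with
probability tending to one, is a local maximizer of $\cC$ on $\mathbb{R}^p$, and
that satisfies
\[
\|\hat{\bbeta}-\bbeta_0\|_2=O_P\{n^{-1/2}+\theta_n\rho'(d)\}.
\]
\end{theorem}

\begin{theorem}\label{thm:normal}
If in addition $\theta_n\rho'(d)=o(n^{-1/2})$, the estimator of
Theorem~\ref{thm:rate} satisfies
$\sqrt n(\hat{\bbeta}_1-\bbeta_{01})\stackrel{d}{\to}N(\bzero,\cI^{-1})$.
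\end{theorem}

These contain Theorems 1 and 2 of \citet{Pak2024}. There it is assumed that
$\theta_n\gg\varepsilon_n$ and $\theta_n\rho'(d)=O(n^{-1/3})$, which together
imply $\theta_n\rho'(d)=o(\theta_n\wedge1)$.

\subsection{Properties of the adaptive lasso}

\begin{theorem}\label{thm:arate}
Suppose that Conditions \ref{c:par}--\ref{c:dim} hold, that $\tilde{\bbeta}$ is
zero-consistent with rate $r_n$, that $\theta_n\to0$, and that
$\theta_nr_n\gg\varepsilon_n$. Then there is an estimator
$\hat{\bbeta}=(\hat{\bbeta}_1,\bzero)$ that, with probability tending to one, is
a global maximizer of $\cC$ on $\mathbb{R}^p$, and that satisfies
\[
\|\hat{\bbeta}-\bbeta_0\|_2=O_P(n^{-1/2}+\theta_n).
\]
\end{theorem}

\begin{theorem}\label{thm:anormal}
If in addition $\theta_n=o(n^{-1/2})$, the estimator of Theorem~\ref{thm:arate}
satisfies
$\sqrt n(\hat{\bbeta}_1-\bbeta_{01})\stackrel{d}{\to}N(\bzero,\cI^{-1})$.
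\end{theorem}

These contain Theorems 3 and 4 of \citet{Pak2024}, with their assumption
$\theta_n=O(n^{-1/3})$ relaxed to $\theta_n\to0$.

\subsection{A property of the profile likelihood}

The four theorems rest on one estimate, which does not involve the penalty and
whose proof does not use \eqref{eq:quad}.

\begin{proposition}\label{prop:lip}
Suppose that Conditions \ref{c:par}--\ref{c:dim} hold, and let $\gamma_n\to0$ be
a nonrandom sequence with $\gamma_n\ge\varepsilon_n$ for large $n$. Then there
are random variables $M_n=O_P(\gamma_n)$ such that, for large $n$,
\[
|l_{pn}(\bbeta)-l_{pn}(\bbeta')|\le M_n\|\bbeta-\bbeta'\|_1
\quad\text{for all }\bbeta,\bbeta'\in\cB(\gamma_n).
\]
\end{proposition}

Thus, near $\bbeta_0$, moving an irrelevant coefficient away from zero gains
likelihood at a rate of at most $M_n$. Any penalty with a larger slope at the
origin makes the move unprofitable.

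\section{Discussion}\label{sec:disc}

The proof explains the two parts of the threshold $\varepsilon_n$. Fitting the
baseline hazard raises the average log likelihood by $O_P(n^{-2/3})$. Moving one
coefficient by $\gamma$, with the baseline hazard held at the truth, lowers it by
$O_P(\gamma n^{(\delta-1)/2}+\gamma^2)$. Concavity turns the sum of these
quantities, divided by $\gamma$, into a bound on the slope. At
$\gamma=\varepsilon_n$ that bound has order $\varepsilon_n$.

Proposition~\ref{prop:lip} uses the sparsity of $\bbeta_0$ only to bound
$|\bbeta_0^\top\bZ|$, so it remains true for growing $s$ if $\|\bbeta_0\|_1$ stays
bounded. Extending the theorems in that direction would require a substitute for
\eqref{eq:quad}. Like the original theorems, ours do not say which local
maximizer a given algorithm finds, or whether the lasso is a zero-consistent
initial estimator.

\section*{Supplementary Material}
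\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of the Theoretical Results}

Conditions \ref{c:par}--\ref{c:dim} provide positive constants $\bar K$, $w_-$,
$w_+$ and $c$ such that, almost surely,
\begin{equation}\label{eq:bounds}
K\le\bar K,\qquad
w_-\le\tfrac12e^{\bbeta_0^\top\bZ}\le w_+,\qquad
\min_{0\le k\le K}P(V_k<T\le V_{k+1}\mid\bZ,K,\bV)\ge c.
\end{equation}
The first two bounds hold because $K\le1+(\tau-\zeta)/\eta$ and
$|\bbeta_0^\top\bZ|\le sC_\beta C_Z$. For the third, $\Lambda_0$ is at most
$C_\Lambda$ at the left end of each cell, and its increment over each cell is
bounded away from zero. Indeed, the increment is at least $C_\Lambda^{-1}$ on the
first cell, infinite on the last, and at least
$\min_{\zeta\le t\le\tau-\eta}\{\Lambda_0(t+\eta)-\Lambda_0(t)\}>0$ on any other.

\subsection{Proof of Proposition \ref{prop:lip}}

We need two lemmas. The first is known \citep{LiPakTodem2020}, and we include a
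proof for completeness.

\begin{lemma}\label{lem:concave}
The function $l_{pn}$ is finite and concave on $\mathbb{R}^p$, and hence
continuous.
\end{lemma}

\begin{proof}
The function $\phi(x)=\log\{1-\exp(-e^x)\}$ is increasing and concave, since
$\phi'(x)=e^x/\{\exp(e^x)-1\}$ is positive and decreasing. Put
$u=\log\Lambda(L_i)+\bbeta^\top\bZ_i$ and $v=\log\Lambda(R_i)+\bbeta^\top\bZ_i$.
The $i$th term of $l_n$ is $\phi(v)$ if $L_i=0$, is $-e^u$ if $R_i=\infty$, and
otherwise is
\[
-e^u+\phi\{v+\log(1-e^{u-v})\}.
\]
Each expression is concave in $(u,v)$, because $\log(1-e^x)$ is concave for
$x<0$. So $l_n$ is jointly concave in $(\bbeta,\log\Lambda)$. As $\log\Lambda$
ranges over a convex set, taking the supremum over it preserves concavity.
Finally, $-\infty<l_n(\bbeta,\Lambda_0)\le nl_{pn}(\bbeta)\le0$.
\end{proof}

\begin{lemma}\label{lem:gain}
Let $\Delta_n=\sup_\Lambda l_n(\bbeta_0,\Lambda)-l_n(\bbeta_0,\Lambda_0)\ge0$.
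Under \eqref{eq:bounds}, $E(\Delta_n)=O(n^{1/3})$.
\end{lemma}

\begin{proof}
We condition throughout on $(\bZ_i,K_i,\bV_i)$, $i=1,\ldots,n$. Let
$w_i=e^{\bbeta_0^\top\bZ_i}/2$, and define the square roots of the survival
functions and their difference by
\[
x_i(t)=e^{-w_i\Lambda(t)},\qquad x_{0i}(t)=e^{-w_i\Lambda_0(t)},\qquad
D_i=x_i-x_{0i}.
\]
Then $D_i(0)=D_i(\infty)=0$, and $q_i=x_{0i}(L_i)^2-x_{0i}(R_i)^2\ge c$ is the
true probability of the observed cell.

\emph{Step 1: separating the two endpoints.}
The $i$th term of $l_n(\bbeta_0,\Lambda)$ is
\[
\log\{x_i(L_i)-x_i(R_i)\}+\log\{x_i(L_i)+x_i(R_i)\}.
\]
For $y,y_0\in(0,2]$, Taylor's theorem gives
$\log y-\log y_0\le(y-y_0)/y_0-(y-y_0)^2/8$. Applying this to both logarithms
shows that the $i$th term exceeds its value at $\Lambda_0$ by at most
\begin{equation}\label{eq:one}
\frac{2x_{0i}(L_i)D_i(L_i)-2x_{0i}(R_i)D_i(R_i)}{q_i}
-\frac{D_i(L_i)^2+D_i(R_i)^2}{4}.
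\end{equation}
The first fraction equals $\sum_{k=1}^{K_i}\xi_{ik}D_i(V_{ik})$, where
\[
\xi_{ik}=2x_{0i}(V_{ik})\,\frac{I(L_i=V_{ik})-I(R_i=V_{ik})}{q_i}.
\]
We have $|\xi_{ik}|\le B:=2/c$. Also $E(\xi_{ik})=0$, because each of the two
indicators, divided by $q_i$, has mean one.

Fix $0<\mu\le1/(2B)$. The inequality $D^2/4\ge\mu\xi^2|D|-\mu^2\xi^4$ holds for
all real $D$ and $\xi$. Use it in \eqref{eq:one} at each endpoint that is an
inspection time, and note that $\xi_{ik}=0$ at all other inspection times. This
gives
\begin{equation}\label{eq:sum}
l_n(\bbeta_0,\Lambda)-l_n(\bbeta_0,\Lambda_0)
\le2B^4n\mu^2+\sum_{1\le k\le\bar K}\ \sum_{i:K_i\ge k}
\left\{\xi_{ik}D_i(V_{ik})-\mu\xi_{ik}^2|D_i(V_{ik})|\right\}.
\end{equation}

\emph{Step 2: removing $\Lambda$.}
Fix $k$, consider only subjects with $K_i\ge k$, and write $\xi_i=\xi_{ik}$ and
$v_i=V_{ik}$. The $\xi_i$ are independent. We have
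$D_i(v_i)=\int_{\Lambda(v_i)}^{\Lambda_0(v_i)}g_i(y)\,dy$, where
\[
0<g_i(y):=w_ie^{-w_iy}\le g(y):=w_+e^{-w_-y}\qquad(y\ge0).
\]
Hence the inner sum in \eqref{eq:sum} equals
\begin{equation}\label{eq:levels}
\int_0^\infty\Bigg\{
\sum_{i:\,\Lambda(v_i)\le y<\Lambda_0(v_i)}g_i(y)(\xi_i-\mu\xi_i^2)
+\sum_{i:\,\Lambda_0(v_i)\le y<\Lambda(v_i)}g_i(y)(-\xi_i-\mu\xi_i^2)
\Bigg\}\,dy.
\end{equation}
For a given $y$, list the subjects with $\Lambda_0(v_i)>y$ in increasing order of
$v_i$, and list those with $\Lambda_0(v_i)\le y$ in decreasing order of $v_i$,
breaking ties by index. These lists depend on neither $\Lambda$ nor the failure
times. Since $\Lambda$ is monotone, each sum in \eqref{eq:levels} runs over an
initial segment of the corresponding list. Let $W_+(y)$ and $W_-(y)$ be the
largest values of the two sums over all initial segments, including the empty
one. Then \eqref{eq:levels} is at most $\int_0^\infty\{W_+(y)+W_-(y)\}\,dy$ for
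every $\Lambda$.

\emph{Step 3: the maximum of a random walk with negative drift.}
Let $\nu=\mu/g(y)$ and $z_i=\pm\nu g_i(y)\xi_i$. Since $\nu g_i(y)\le\mu$, we have
$|z_i|\le1/2$ and
\[
E\exp\{\nu g_i(y)(\pm\xi_i-\mu\xi_i^2)\}\le E\exp(z_i-z_i^2)\le E(1+z_i)=1.
\]
So, along either list, the exponential of $\nu$ times the partial sum is a
nonnegative supermartingale that starts at one. The maximal inequality for such
processes gives $P\{W_\pm(y)>t\}\le e^{-\nu t}$ for $t>0$, and thus
$E\{W_\pm(y)\}\le g(y)/\mu$. Integrating over $y$ and summing over $k$, we obtain
\[
E(\Delta_n)\le2B^4n\mu^2+\frac{2\bar Kw_+}{w_-\,\mu}.
\]
The right side does not depend on the conditioning variables. Take
$\mu=n^{-1/3}/(2B)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
Let $f(\bu)=l_{pn}(\bbeta_0+\bu)-l_{pn}(\bbeta_0)$. We first bound $f$ from below
at the $2p$ points $\pm2\gamma_ne_j$. Write
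$l_n(\bbeta_0+\bu,\Lambda_0)=\sum_i\log Q_i(\bu^\top\bZ_i)$, where
\[
Q_i(t)=\exp\{-\Lambda_0(L_i)e^{\bbeta_0^\top\bZ_i+t}\}
-\exp\{-\Lambda_0(R_i)e^{\bbeta_0^\top\bZ_i+t}\}.
\]
Since $xe^{-x}$ and $|x^2-x|e^{-x}$ are at most one for $x\ge0$, both $|Q_i'|$ and
$|Q_i''|$ are at most two. As $Q_i(0)\ge c$, the first two derivatives of
$\log Q_i$ are bounded by a constant on $|t|\le c/4$.

The score $\bG_n=n^{-1}\sum_i\bZ_iQ_i'(0)/Q_i(0)$ is therefore an average of
independent vectors with uniformly bounded coordinates. They have mean zero,
because the cell probabilities sum to one for every $t$. Hoeffding's inequality
and a union bound give
\[
\|\bG_n\|_\infty=O_P\big[\{\log(2p)/n\}^{1/2}\big]=O_P(\varepsilon_n).
\]
Let $n$ be so large that $2\gamma_nC_Z\le c/4$. By Taylor's theorem there is a
constant $C$ such that, for every $\bu=\pm2\gamma_ne_j$,
\begin{align*}
f(\bu)&\ge\frac{l_n(\bbeta_0+\bu,\Lambda_0)-l_n(\bbeta_0,\Lambda_0)-\Delta_n}{n}
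\ge-\omega_n,\\
\omega_n&:=2\gamma_n\|\bG_n\|_\infty+C\gamma_n^2+\Delta_n/n.
\end{align*}
By Lemma~\ref{lem:gain} and $\gamma_n\ge\varepsilon_n\ge n^{-1/3}$, we have
$\omega_n=O_P(\gamma_n^2)$.

The rest follows from Lemma~\ref{lem:concave}. The ball $\|\bu\|_1\le2\gamma_n$
is the convex hull of these $2p$ points, so $f\ge-\omega_n$ on it. On the same
ball, $f(\bu)\le2f(\bzero)-f(-\bu)\le\omega_n$. Now take distinct $\bu$ and $\bu'$
of $L_1$ norm at most $\gamma_n$, and put
$\bu''=\bu-\gamma_n(\bu'-\bu)/\|\bu'-\bu\|_1$. Then $\|\bu''\|_1\le2\gamma_n$, and
$\bu''$, $\bu$, $\bu'$ lie on a line in this order. The slopes of a concave
function do not increase along a line, so
\[
\frac{f(\bu')-f(\bu)}{\|\bu'-\bu\|_1}\le\frac{f(\bu)-f(\bu'')}{\gamma_n}
\le\frac{2\omega_n}{\gamma_n}.
\]
Exchanging $\bu$ and $\bu'$ proves the proposition with
$M_n=2\omega_n/\gamma_n$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:rate}--\ref{thm:anormal}}
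\label{sec:proofthm}

Let $a_n=\min_{j>s}p_j'(0+)$ and $b_n=\max_{j\le s}p_j'(d)$. For either kind of
penalty there is a nonrandom sequence $\gamma_n$ such that
\begin{equation}\label{eq:gamma}
\varepsilon_n\ll\gamma_n\ll1,\qquad b_n=o_P(\gamma_n),\qquad
\gamma_n/a_n=o_P(1).
\end{equation}
For a folded concave penalty, $a_n=\theta_n\rho'(0+)$ and $b_n=\theta_n\rho'(d)$.
By hypothesis $\varepsilon_n+b_n\ll\theta_n\wedge1$, and we take $\gamma_n$ to be
the geometric mean of the two sides. For the adaptive lasso, zero-consistency
gives $1/a_n=O_P\{1/(\theta_nr_n)\}$ and $b_n=O_P(\theta_n)$. Here
$\varepsilon_n+\theta_n\ll(\theta_nr_n)\wedge1$, and we again take the geometric
mean.

Let $\hat{\bbeta}=(\hat{\bbeta}_1,\bzero)$ maximize $\cC$ over the compact set
\[
\cB_0=\{\bbeta\in\cB(\gamma_n):\bbeta_2=\bzero\},
\]
on which $\cC$ is continuous. For the adaptive lasso this requires
$\tilde\beta_j\ne0$ for all $j\le s$. That event has probability tending to one,
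and outside it we put $\hat{\bbeta}=\bbeta_0$.

\emph{Rate and limiting distribution.}
Let $\bar{\bbeta}=(\bbeta_{01}+\cI^{-1}\bU_n,\bzero)$ and
$\bh=\hat{\bbeta}_1-\bar{\bbeta}_1$. Since $\bU_n=O_P(n^{-1/2})$, with probability
tending to one we have $\bar{\bbeta}\in\cB_0$, and hence
$\cC(\hat{\bbeta})\ge\cC(\bar{\bbeta})$. Once $\gamma_n\le d$, the first $s$
coordinates of every point of $\cB_0$ have absolute value at least $d$. By
concavity, $0\le p_j'\le b_n$ on $[d,\infty)$ for $j\le s$. So the penalties at
$\hat{\bbeta}$ and $\bar{\bbeta}$ differ by at most
$b_n\|\bh\|_1\le\sqrt s\,b_n\|\bh\|_2$.

Both points tend to $\bbeta_0$ in probability, the first because $\gamma_n\to0$.
Apply \eqref{eq:quad} to each and subtract. With probability tending to one,
\[
-\sqrt s\,b_n\|\bh\|_2\le l_{pn}(\hat{\bbeta})-l_{pn}(\bar{\bbeta})
=-\tfrac12\bh^\top\cI\bh+o_P(\|\bh\|_2^2+n^{-1}),
\]
and therefore
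$\frac14\lambda_{\min}(\cI)\|\bh\|_2^2\le\sqrt s\,b_n\|\bh\|_2+o_P(n^{-1})$.
Solving this quadratic inequality yields
\begin{equation}\label{eq:linear}
\|\hat{\bbeta}_1-\bbeta_{01}-\cI^{-1}\bU_n\|_2
\le\frac{4\sqrt s\,b_n}{\lambda_{\min}(\cI)}+o_P(n^{-1/2}).
\end{equation}
This gives the rates in Theorems \ref{thm:rate} and \ref{thm:arate}. In Theorems
\ref{thm:normal} and \ref{thm:anormal} we have $b_n=o_P(n^{-1/2})$, and the normal
limit follows from \eqref{eq:linear} and the central limit theorem for $\bU_n$.

\emph{Maximality in $\mathbb{R}^p$.}
By \eqref{eq:gamma}, \eqref{eq:linear} and Proposition~\ref{prop:lip}, with
probability tending to one,
\[
\|\hat{\bbeta}-\bbeta_0\|_1<\gamma_n\quad\text{and}\quad M_n<a_n.
\]
Fix a sample for which both hold. By the definition of $a_n$, there is a $t_0>0$
such that $p_j(t)-p_j(0)\ge M_nt$ for all $0\le t\le t_0$ and all $s<j\le p$. The
set $\{\bbeta\in\cB(\gamma_n):\|\bbeta_2\|_\infty\le t_0\}$ is a neighborhood of
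$\hat{\bbeta}$ in $\mathbb{R}^p$. For any $\bbeta$ in it we have
$(\bbeta_1,\bzero)\in\cB_0$, and so
\[
\cC(\bbeta)\le\cC(\bbeta_1,\bzero)+M_n\|\bbeta_2\|_1
-\sum_{j>s}\{p_j(|\beta_j|)-p_j(0)\}
\le\cC(\bbeta_1,\bzero)\le\cC(\hat{\bbeta}).
\]
Thus $\hat{\bbeta}$ is a local maximizer of $\cC$. For the adaptive lasso, $\cC$
is concave by Lemma~\ref{lem:concave}, so this local maximizer is global. \qed

\end{document}
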